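# Polynomial-Time Distributed Private Sparse PCA: A Conditional Lower Bound Quadratic in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $N$ data providers holds $m$ samples from a $d$-dimensional Gaussian distribution with an $s$-sparse leading eigenvector and an eigengap of order $\theta$. Their messages must be $(\epsilon,\delta)$-differentially private. For fixed $\epsilon$ and unlimited computation, one provider suffices once $m\gtrsim s\log d/\theta^2$. We show that efficient protocols can need a number of providers quadratic in $d$.

Assume the planted clique conjecture. Let $\theta\le s^{-\gamma}$ for a fixed $\gamma>0$, $s\le m\le s^2$, $s^5\le d\le \mathrm{poly}(s)$ and $\delta\le\epsilon^2/d^2$. Then every fully interactive polynomial-time private protocol with efficiently computable message likelihoods needs
$$N=\widetilde\Omega\Big(\frac{d^2}{m^2\theta^2(1+m\theta^2/s)}\Big)$$
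providers to reach constant correlation with the eigenvector. The hard instances are unit-diagonal spikes whose nonzero loadings have equal magnitude. On them, for inverse-polynomial $\delta$, a two-round protocol matches the bound up to logarithms.

If privacy is replaced by a limit of $O(\log d)$ bits per provider, the tight answer on these instances is $m$ times larger, and no condition on likelihoods is needed.

## 1 Introduction

Ge, Wang, Wang and Liu [1] sought a sparse PCA method that is distributed, private, computationally efficient and statistically optimal. For samples of norm at most one, they analyzed a noisy truncated power iteration started close to the truth (their condition (B.6)). This leaves open the cost of finding the starting point under the same constraints.

We study that cost for Gaussian data. On the instances considered here, dropping any one requirement leaves only a polylogarithmic dependence on $d$:

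- Without privacy, entrywise thresholding of the pooled covariance needs $O(s^2\log d/\theta^2)$ samples.
- With a trusted curator, the private estimator of Kumar et al. [2] applies.
- With unlimited computation, one provider with $m\gtrsim s\log d/\theta^2$ samples suffices (Proposition 4.6).

Imposing all three requirements changes the dependence to $d^2$. Under the hardness assumption and parameter ranges of Sections 2 and 4, our contributions are as follows.

1. **A quadratic lower bound.** For efficient private protocols with computable likelihoods, sparsity saves at most a factor of about $1+m\theta^2/s\le 2s$ from the dense scaling $d^2/(\epsilon^2m^2\theta^2)$. This holds even when each provider's own data determine the eigenvector. In particular, it bounds the cost of the initialization assumed in [1].
2. **A matching protocol.** On the hard instances and for fixed $\epsilon$, that saving is attained. Once $m\theta^2>s$, the required number of providers decreases as $m^{-3}$.
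3. **A computational gap in communication.** On the same instances we determine, up to logarithms, how many efficient providers are needed when each sends $O(\log d)$ bits. The answer is again quadratic in $d$. Unrestricted providers with $m\gtrsim s\log d/\theta^2$ need only $O(s\log d)$ bits in total.

**Related work.** Shamir [3] and Dagan and Shamir [4] proved quadratic memory and communication lower bounds for finding a correlated pair. Braverman et al. [5] and Duchi and Rogers [6] proved interactive lower bounds for mean estimation. Li et al. [7] obtained minimax rates for dense federated private PCA. These bounds are information-theoretic, and Proposition 4.6 shows that no such argument can give our result. Kent, Berrett and Yu [8] showed a similar disappearance of the dimension in user-level private sparse mean estimation.

Centralized hardness of sparse PCA goes back to Berthet and Rigollet [9]; see also [10, 11]. Georgiev and Hopkins [12] found computational gaps for centrally private estimation. Centralized hardness does not apply directly here, since the pooled sample is far above the computational threshold. We use only the hardness of one provider's sample. To do so we amplify hardness with a noise operator, an idea due to Hirahara and Shimizu [13] and Nagda and Raghavendra [14].

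## 2 Problem Setup

Fix a constant $K$ and write $L=\ln d$. All parameters are efficiently computable functions of $s\to\infty$, and satisfy
$$s^5\le d\le s^K,\qquad s\le m\le d/s,\qquad m\theta^2\le s^2,\qquad \theta,\epsilon\in[d^{-K},1].\tag{2.1}$$
Constants $C,c>0$ depend only on $K$. "With high probability" means with probability $1-o(1)$.

**Data.** Provider $i$ holds $X_i\in\mathbb R^{m\times d}$, and all rows are i.i.d. $N(0,\Sigma)$. The class $\mathcal C$ consists of all $\Sigma$ with $\frac12I\preceq\Sigma\preceq2I$, $\lambda_1-\lambda_2\ge\theta/2$, and an $s$-sparse leading eigenvector $v$.

Let $\mathcal V_d$ be the set of vectors in $\mathbb R^d$ with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. The *standardized spike* is
$$\Sigma_v=I+\theta\big(vv^\top-\mathrm{diag}(v_1^2,\dots,v_d^2)\big).\tag{2.2}$$
For $v\in\mathcal V_d$, it has leading eigenvector $v$ and eigengap $\theta(1-1/s)$, so it lies in $\mathcal C$.

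**Protocols.** Providers write on a common board for any number of rounds, using public and private coins. The transcript $\tau$ includes the public coins. It has a density $\prod_if_i(\tau,X_i)$ with respect to a fixed $\sigma$-finite measure. This factorization is automatic for discrete messages, and is part of the definition otherwise.

A protocol is *efficient* if $\tau$ is generated in time $\mathrm{poly}(d)$. As in [10], algorithms may use real arithmetic and Gaussian draws. We consider two classes of efficient protocols.

- **(P) Private protocols with computable likelihoods.** The law of $\tau$ is $(\epsilon,\delta)$-differentially private under replacement of any one sample. Each $f_i(\tau,X_i)$ can be evaluated in polynomial time, up to a factor not depending on $X_i$.
- **(C) Short-message protocols.** The board determines who writes the next bit, and each provider writes at most $\ell$ bits in total, where $1\le\ell\le KL$.

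Class (P) contains adaptive compositions of the Gaussian mechanism, the Laplace mechanism and randomized response, applied to arbitrary polynomial-time statistics. In particular it contains the method of [1] run on clipped data.

## 3 Algorithm

Algorithm 1 finds one index in the support of $v$ and then reads off the corresponding row of $\Sigma_v$. Write $x_1,\dots,x_m$ for one provider's samples and $\widehat\Sigma$ for their second-moment matrix.

**Algorithm 1.**

1. The server publishes a uniformly random $A\subset[d]$ with $|A|=\lceil dL/s\rceil$.
2. Half of the providers run one of two searches.
   - *Pair search.* They report $\widehat\Sigma_{ab}$ for distinct $a,b\in A$. The server takes an index $a$ from the pair with the largest estimated magnitude.
   - *Row search.* With $\Gamma_{jj'}=\sum_{c\notin A}x_{jc}x_{j'c}$, they report
   $$Z_a=\frac1{m(m-1)}\sum_{j\ne j'}x_{ja}x_{j'a}\Gamma_{jj'},\qquad a\in A.$$
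   The server takes the index $a$ with the largest estimate.
3. The other half report $\widehat\Sigma_{ab}$ for all $b\ne a$. The server sets $\widehat v_a=s^{-1/2}$. If the estimate for $b$ exceeds $\theta/(2s)$ in magnitude, $\widehat v_b$ is its sign times $s^{-1/2}$. Otherwise $\widehat v_b=0$.

*One-bit reports.* Row search is used when $m\theta^2>s$. The providers are divided evenly among the requested statistics. Each clips its statistic to $[-L^3\sigma,L^3\sigma]$ and sends a random sign whose mean is the clipped value divided by $L^3\sigma$. Here $\sigma=m^{-1/2}$ for entries of $\widehat\Sigma$ and $\sigma=\sqrt d/m$ for $Z_a$. The server averages and rescales.

*Private reports.* Row search is used when $\epsilon m\theta^2>s$. Each provider clips $x_{ja}$ at magnitude $L$, and $\Gamma_{jj'}$ at magnitude $L\sqrt d$. It releases the requested vector by the Gaussian mechanism with parameters $(\epsilon/2,\delta)$ and the sensitivity given in Appendix A. The server averages.

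In private row search the provider first performs a test. Let $\bar X$ be its clipped data on the columns in $A$. It releases $\|\bar X\|_2^2$ plus Laplace noise of scale $2|A|L^2/\epsilon$, and stops if the result exceeds $\Theta=|A|L^4/\epsilon$.

## 4 Main Results

**Theorem 4.1 (Privacy).** For $\delta\ge d^{-K}$ and large $s$, Algorithm 1 with private reports belongs to class (P).

**Theorem 4.2 (Upper bound).** Assume (2.1), and let $\Sigma=\Sigma_v$ with $v\in\mathcal V_d$. Algorithm 1 returns $\pm v$ with high probability if
$$N\ge \frac{L^Cd^2}{\epsilon^2m^2\theta^2(1+\epsilon m\theta^2/s)}\quad\text{(private reports, }\delta\ge d^{-K}),$$
or if
$$N\ge\frac{L^Cd^2}{m\theta^2(1+m\theta^2/s)}\quad\text{(one-bit reports).}$$

The lower bound assumes that a single machine cannot efficiently detect a slightly stronger spike from $m$ samples.

**Assumption 4.3 (Local hardness).** There is $d_0$ with $s\le d_0\le d/(s^2L)$ for which the following holds. Let $Z\in\mathbb R^{m\times d_0}$ have i.i.d. standard normal entries. No polynomial-time test has, for infinitely many $s$, both of these properties:

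- It rejects $Z$ with probability at most $d^{-2}$.
- It rejects $wv^\top+Z$ with probability at least $9/10$, for every $v\in\mathcal V_{d_0}$ and every $w\in\mathbb R^m$ with $\theta mL^3\le\|w\|^2\le d^2$.

**Theorem 4.4 (Main theorem).** Assume (2.1) and Assumption 4.3. Consider a protocol in class (P) with $\delta\le\epsilon^2/d^2$, and set $B=\epsilon^2m^2$. Alternatively, consider a protocol in class (C), and set $B=m\ell$. Let $v$ be uniform on $\mathcal V_d$ and $\Sigma=\Sigma_v$. For all large $s$, every unit-vector estimator $\widehat v(\tau)$, efficient or not, satisfies
$$\mathbb E\langle\widehat v,v\rangle^2\le\frac2d+\Xi\,\frac{NB\theta^2}{d^2}\Big(1+\frac{m\theta^2L}{s}\Big),\qquad \Xi=Ce^{C\sqrt{\theta L}}.\tag{4.1}$$

The factor $\Xi$ is bounded when $\theta\le1/L$, and is $d^{o(1)}$ in every case.

**Justification of the assumption.** We derive Assumption 4.3 from either of two standard conjectures. Call a testing problem *hard* if the two error probabilities of every polynomial-time test sum to at least $1/2$ for all large instances.

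- *Planted clique* [9, 10]. For every $c>0$, detecting a planted clique of size at most $n^{1/2-c}$ in $G(n,1/2)$ is hard.
- *Sparse PCA* [10, 11]. Let $v$ be uniform on $\mathcal V_{s^2}$, $\theta'\le\mathrm{polylog}(s)$ and $m\theta'^2\le s^{2-c}$. Testing $N(0,I)$ against $N(0,I+\theta'vv^\top)$ from $m$ samples is hard.

**Corollary 4.5.** Assume (2.1) and fix $\gamma\in(0,1)$. The bound (4.1) holds in each of the following cases:

(a) the planted clique conjecture holds, $\theta\le s^{-\gamma}$ and $m\le s^2$;

(b) the sparse PCA conjecture holds and $m\theta^2\le s^{2-\gamma}$.

For comparison we record what standard methods give.

**Proposition 4.6.** Assume (2.1). The following hold with high probability.

(a) If $m\ge CsL(\theta^{-2}+(\epsilon\theta)^{-1})$, one provider with unlimited computation achieves $\langle\widehat v,v\rangle^2\ge0.9$ with $(\epsilon,0)$-privacy, for every $\Sigma\in\mathcal C$.

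(b) If $m\ge CsL/\theta^2$, then $CsL$ one-bit providers with unlimited computation recover $\pm v$ when $\Sigma=\Sigma_v$ and $v\in\mathcal V_d$.

(c) If $N\ge L^Cd^2/(\epsilon^2m^2\theta^3)$ and $\delta\ge d^{-K}$, a protocol in class (P) achieves $\langle\widehat v,v\rangle^2\ge0.9$ for every $\Sigma\in\mathcal C$.

In case (a) of Corollary 4.5, take $\epsilon$ fixed, $d^{-K}\le\delta\le\epsilon^2/d^2$ and $m\theta^2\gg sL$. The number of providers needed for constant correlation on standardized spikes is then as follows.

| Constraint | Unlimited computation | Class (P) or (C) |
|---|---|---|
| Privacy | $1$ | $\widetilde\Theta\big(sd^2/(m^3\theta^4)\big)$ |
| $O(\log d)$ bits each | $O(s\log d)$ | $\widetilde\Theta\big(sd^2/(m^2\theta^4)\big)$ |

## 5 Discussion

The lower bound is conditional, and is proved only for $d\ge s^5$. It does not cover private protocols that have both long messages and intractable likelihoods. The bounds match for standardized spikes and fixed $\epsilon$. For the whole class $\mathcal C$, Proposition 4.6(c) shows that the exponent $2$ of $d$ is correct, but a factor of about $(1+m\theta^2/s)/\theta$ remains between the bounds.

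## A Appendix: Proofs of Privacy and of the Upper Bounds

**Proof of Theorem 4.1.** Each provider takes part in one round. A vector of $k$ entries of the clipped $\widehat\Sigma$ has $\ell_2$-sensitivity at most $\Delta=2L^2\sqrt k/m$, so those reports are private.

Row search uses propose-test-release [15]. Replacing a sample changes $\|\bar X\|_2^2$ by at most $|A|L^2$, so the test is $(\epsilon/2,0)$-private. Let $\bar\Gamma$ be the clipped Gram matrix with zero diagonal. The terms of $(Z_a)_{a\in A}$ that involve sample $j$ sum to
$$\frac{2}{m(m-1)}\,\bar x_j\circ(\bar X^\top\bar\Gamma_{j}),$$
where $\circ$ is the entrywise product and $\|\bar\Gamma_j\|\le L\sqrt{md}$. If two neighboring data sets both have $\|\bar X\|_2^2\le3\Theta$, their vectors therefore differ by at most
$$\Delta=8L^2\sqrt{3\Theta d/m^3}.\tag{A.1}$$
The Gaussian mechanism is calibrated to (A.1), and composition gives privacy for such a pair.

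For any other neighboring pair, both squared norms exceed $2\Theta$. Each data set then passes the test with probability at most $e^{-L^2/2}\le\delta$, which again gives privacy. Finally, all likelihoods are products of Laplace and Gaussian densities. ∎

**Proof of Theorem 4.2.** Let $S$ be the support of $v$. With high probability $2\le|A\cap S|\le s/2$. Off-diagonal entries of $\Sigma_v$ equal $\pm\theta/s$ on $S\times S$ and vanish elsewhere. Also
$$\mathbb EZ_a=\sum_{c\notin A}(\Sigma_v)_{ac}^2,$$
which is at least $\theta^2/(2s)$ for $a\in S$ and zero otherwise. It therefore suffices to estimate every requested mean within the accuracy $\xi$ below.

| Step | Number $k$ of statistics | $\sigma^2$ | $\xi$ | $\Delta^2$, up to $L^C$ |
|---|---|---|---|---|
| Pair search | $O(d^2L^2/s^2)$ | $1/m$ | $\theta/(3s)$ | $k/m^2$ |
| Row search | $O(dL/s)$ | $d/m^2$ | $\theta^2/(5s)$ | $kd/(\epsilon m^3)$ |
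| Step 3 | $d-1$ | $1/m$ | $\theta/(3s)$ | $k/m^2$ |

Each statistic has variance $O(\sigma^2)$. Indeed, $Z_a$ is the U-statistic with kernel $\langle y_j,y_{j'}\rangle$, where $y_j=x_{ja}(x_{jc})_{c\notin A}$ and $\mathbb Ey_jy_j^\top\preceq CI$. Its variance is thus $O(1/m+d/m^2)$. By (2.1), all the means, and $\xi$, are at most $\sigma$ in magnitude.

The statistics and their averages are Gaussian polynomials of degree at most four. By hypercontractivity, each lies within $L^3/2$ times its scale of its mean, except with probability $d^{-\omega(1)}$. We may discard surplus providers and so assume $N\le\mathrm{poly}(d)$.

For one-bit reports the clipping bias is $d^{-\omega(1)}$. By Hoeffding's inequality, $N\ge L^Ck\sigma^2/\xi^2$ suffices. Up to $L^C$, the three steps need
$$\frac{d^2}{m\theta^2},\qquad\frac{sd^2}{m^2\theta^4},\qquad\frac{s^2d}{m\theta^2}.$$

For private reports, with high probability nothing is clipped and no provider stops, because $\|\bar X\|_2^2\le C(|A|+m)\le C|A|$. Then $N\ge L^C(\sigma^2+\Delta^2/\epsilon^2)/\xi^2$ suffices. Since $k\ge m$, the second term dominates. Up to $L^C$, the three steps need
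$$\frac{d^2}{\epsilon^2m^2\theta^2},\qquad\frac{sd^2}{\epsilon^3m^3\theta^4},\qquad\frac{s^2d}{\epsilon^2m^2\theta^2}.$$
In both displays the third quantity is the smallest, by (2.1), and the algorithm uses the smaller of the first two. ∎

**Proof of Proposition 4.6.** (a) Take a $c\theta$-net of the $s$-sparse unit vectors, of size $e^{CsL}$. Apply the exponential mechanism [16] with score $m^{-1}\sum_j\min\{\langle u,x_j\rangle^2,1\}$. The score has mean $\Phi(u^\top\Sigma u)$, where $\Phi(x)=\mathbb E\min\{xg^2,1\}$ for standard normal $g$, and $c\le\Phi'\le1$ on $[1/2,2]$.

The uniform sampling error is $O(\sqrt{sL/m})$ and the selection error is $O(sL/(\epsilon m))$. With suitable constants, $\lambda_1-\widehat v^\top\Sigma\widehat v\le\theta/20$. The eigengap gives the claim.

(b) Each provider maximizes this score on half of its samples and obtains $u$ with $\langle u,v\rangle^2\ge0.9$. On the other half it computes $(\widehat\Sigma-I)u$. Coordinate $b$ has mean $\theta(\langle u,v\rangle v_b-u_bv_b^2)$ and error at most $C\sqrt{L/m}\le\theta/(4\sqrt s)$. Thresholding recovers $\pm v$ with probability at least $1-d^{-2}$. Provider $i$ sends the $i$th bit of an encoding of $\{v,-v\}$.

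(c) We use Corollary 1.1 of Hardt and Price [17]. Suppose the noise $e$ in each power step satisfies $\|e\|\le c\theta$ and $|v^\top e|\le c\theta/(L\sqrt d)$. Then $O(L/\theta)$ steps from a random start give $\langle\widehat v,v\rangle^2\ge0.9$ with high probability.

In each step, let $N_0$ new providers release $\widehat\Sigma u$ by the Gaussian mechanism, clipping each $x_{jb}\langle x_j,u\rangle$ at $L^2$. In any fixed direction the averaged noise is at most $L^C\sqrt d/(\epsilon m\sqrt{N_0})$, except with probability $d^{-\omega(1)}$. So $N_0=L^Cd^2/(\epsilon^2m^2\theta^2)$ suffices. ∎

## B Appendix: Proof of the Main Theorem

### B.1 Notation

Write $H(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$ for the Hellinger distance. Put $\alpha=2\theta/s$, and let $v^0$ have its first $s$ entries equal to $s^{-1/2}$ and the rest zero. The constants in $\Xi$ may change from line to line.

For $Y\in\mathbb R^{m\times d}$, let $Y_a$ be its $a$th column. Under $Q$ the entries of $Y$ are i.i.d. standard normal. Under $P$ the rows are i.i.d. $N(0,2\Sigma_{v^0}-I)$, so the first $s$ columns have pairwise correlation $\alpha$. We use the same letters for the laws of the first $d_0$ columns.

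A function is *estimable* if, for every constant $c$, a polynomial-time algorithm approximates it at any given input within $d^{-c}$, with failure probability at most $d^{-c}$. By sampling, the average of a bounded estimable function over an efficient random transformation is estimable.

A *score sampler* is a polynomial-time randomized map from $Y\in\mathbb R^{m\times d}$ to a symmetric matrix $T(Y)\in\mathbb R^{d\times d}$ with two properties.

- For every $Y$, $\mathbb E\|T(Y)\|_F^2\le1$ and $\mathbb E\|T(Y)\|_F^4\le\mathrm{poly}(d)$.
- For every signed permutation matrix $U$, $T(YU)$ has the law of $U^\top T(Y)U$.

Let $RY$ be $Y$ with its first column replaced by $tY_1+\sqrt{1-t^2}\,z$, where $t$ is uniform on $[0,1]$ and $z\sim N(0,I_m)$. This map preserves $Q$. For a score sampler, put $T=T(RY)$ and define
$$G(Y)=\mathbb E[T_{12}^2\mid Y],\qquad F(Y)=\mathbb E[T_{12}T_{13}\mid Y].$$
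Both functions are estimable and invariant under signed permutations of columns $4,\dots,d$. The function $F$ is odd in each of $Y_2$ and $Y_3$. By symmetry and the norm bound,
$$|F|\le1,\quad 0\le G\le1,\quad \mathbb E_Q|F|\le\mathbb E_QG\le2/d^2,\quad \mathbb E_P|F|\le\mathbb E_PG.\tag{B.1}$$

Let $\bar F$ and $\bar G$ be the conditional expectations under $Q$ given the first $d_0$ columns. Let $F_0=\mathbb E_Q[F\mid Y_1,Y_2,Y_3]$. These are estimable as well.

### B.2 Sketch of Proof

The first lemma reduces an interactive protocol to two statistics of one provider's data.

**Lemma B.1.** For every protocol in Theorem 4.4 there is a score sampler such that
$$\mathbb E\langle\widehat v,v\rangle^2\le 2/d+CNB\theta^2\big(\mathbb E_PG+s(\mathbb E_PF)_+\big).$$

Under $Q$ these statistics are of order $d^{-2}$. The second lemma transfers such small expectations from $Q$ to $P$. It is the only place where hardness is used.

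**Lemma B.2.** Suppose Assumption 4.3 holds. Let $f:\mathbb R^{m\times d_0}\to[0,1]$ be estimable and invariant under signed permutations of columns $4,\dots,d_0$. If $\mathbb E_Qf\le\eta$ for a known $\eta\ge d^{-3}$, then $\mathbb E_Pf\le\Xi\eta$ for all large $s$.

Applying Lemma B.2 to $\bar G$ alone would lose a factor of up to $s$. To avoid this, we show that only three columns matter for $F$, and compute their contribution.

**Lemma B.3.** $\mathbb E_Q|\bar F-F_0|\le Cd^{-2}\sqrt{d_0L/d}$.

**Lemma B.4.** If $\alpha^2mL\le1$, then $\mathbb E_PF_0\le Cd^{-2}(1/s+\alpha^2mL)$.

The four lemmas are proved in §B.4–§B.7.

### B.3 Technical Preliminaries

Let $\mathcal O_\rho f(X)=\mathbb Ef(\rho X+\sqrt{1-\rho^2}Z')$, where $Z'$ is standard normal. Nelson's hypercontractive inequality [18] states that, under the standard Gaussian measure and for $q\ge1$,
$$\|\mathcal O_\rho f\|_q\le\|f\|_{1+(q-1)\rho^2}.\tag{B.2}$$

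The next lemma is due to Jayram [19], and was used for estimation in [5].

**Lemma B.5.** Fix two laws $\mu_0,\mu_1$ for a provider's data. For $D\subset[N]$, let $\Pi_D$ be the transcript law when the data sets are independent, with law $\mu_1$ for providers in $D$ and $\mu_0$ for the others. Then
$$H^2(\Pi_\emptyset,\Pi_{[N]})\le4\sum_iH^2(\Pi_\emptyset,\Pi_{\{i\}}).$$

*Proof.* Put $h(D)=H^2(\Pi_\emptyset,\Pi_D)$. For disjoint $D,D'$, the factorization gives $\Pi_D\Pi_{D'}=\Pi_\emptyset\Pi_{D\cup D'}$ pointwise. Hence $H^2(\Pi_D,\Pi_{D'})=h(D\cup D')$.

In a Hilbert space, $\sum_{i<j\le k}\|\phi_i-\phi_j\|^2\le k\sum_i\|\phi_i-\phi_0\|^2$. So for disjoint $D_1,\dots,D_k$ with $k$ even, a random perfect matching has
$$\mathbb E\sum_{\{i,j\}\text{ matched}}h(D_i\cup D_j)\le\frac k{k-1}\sum_ih(D_i).$$
Add silent providers until $N$ is a power of two, and merge repeatedly. The total factor is at most $\prod_{r\ge1}(1-2^{-r})^{-1}<4$. ∎

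**Lemma B.6.** Let $v$ be uniform on $\mathcal V_d$ and $a$ uniform on its support. Let $v^{-a}$ be $v$ with entry $a$ set to zero. For every Hilbert-space-valued function $\phi$,
$$\mathrm{Var}\,\phi(v)\le s\,\mathbb E\|\phi(v)-\phi(v^{-a})\|^2.$$

*Proof.* The elements of $\mathcal V_d$ are the bases of a rank-$s$ matroid on $[d]\times\{\pm1\}$, namely a truncated partition matroid. Consider the walk that deletes a random element and moves to a uniform basis containing the rest. It has spectral gap at least $1/s$ [20, Theorem 1.1]. Its Dirichlet form is $\mathbb E\,\mathrm{Var}(\phi(v)\mid v^{-a})$, which is at most $\mathbb E\|\phi(v)-\phi(v^{-a})\|^2$. ∎

### B.4 Proof of Lemma B.1

**Reduction to one provider.** Let $\mu_v=N(0,\Sigma_v)^{\otimes m}$ and $\bar\mu=\mathbb E_v\mu_v$. Let $\Pi_v$ and $\bar\Pi$ be the transcript laws when all providers draw independently from $\mu_v$ and from $\bar\mu$, respectively. Since $\mathbb Evv^\top=I/d$ and $\bar\Pi$ does not depend on $v$, the triangle inequality in $L^2$ gives
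$$\mathbb E\langle\widehat v,v\rangle^2\le2/d+2\,\mathbb E_vH^2(\Pi_v,\bar\Pi).$$

Let $\mathcal M_i$ be the kernel from $X_i$ to $\tau$ when the other providers draw from $\bar\mu$. It can be sampled efficiently without knowing $v$. Put $\phi_i(v)=\sqrt{\mathcal M_i\mu_v}$. By convexity of $H^2$,
$$\mathbb E_vH^2(\mathcal M_i\mu_v,\mathcal M_i\bar\mu)\le2\,\mathrm{Var}\,\phi_i(v).$$
Lemmas B.5 and B.6 now give
$$\mathbb E\langle\widehat v,v\rangle^2\le 2/d+16s\sum_i\mathbb E\,H^2(\mathcal M_i\mu_v,\mathcal M_i\mu_{v^{-a}}).\tag{B.3}$$

**The score.** Let $\Sigma_t$ be (2.2) with $v_a$ replaced by $tv_a$. Its derivative is
$$\dot\Sigma=\theta v_a\big(e_a(v^{-a})^\top+v^{-a}e_a^\top\big).$$
Write the provider's data as $X_i=(Y+\zeta)/\sqrt2$. Here $Y$ has i.i.d. rows $N(0,2\Sigma_t-I)$, and $\zeta\sim Q$ is independent, with rows $\zeta_j$. Put $h(z)=zz^\top-I$ and $W=\sum_jh(\zeta_j)$.

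The density $p_t$ of one sample satisfies $\partial_tp_t=\frac12\langle\dot\Sigma,\nabla^2p_t\rangle$. Differentiating the density of $\zeta_j/\sqrt2$ in the convolution gives $\nabla^2p_t(x)=2p_t(x)\mathbb E[h(\zeta_j)\mid x]$. Hence the score of the transcript is $\mathbb E[\langle\dot\Sigma,W\rangle\mid\tau]$.

Let $I_i(t)$ be the second moment of this score. For each $\tau$, the transcript density is either positive for all $t$ or zero for all $t$. Integrating the derivative of its square root gives
$$H^2(\mathcal M_i\mu_v,\mathcal M_i\mu_{v^{-a}})\le\tfrac14\int_0^1I_i(t)\,dt.\tag{B.4}$$

We next construct an efficiently samplable $T_i(Y)$, whose law given $Y$ does not depend on $(v,a,t)$, such that
$$I_i(t)\le\mathbb E\langle\dot\Sigma,T_i(Y)\rangle^2,\qquad \mathbb E[\|T_i(Y)\|_F^2\mid Y]\le CB.\tag{B.5}$$
The norm bounds resemble the Fisher information bounds in [7, 21]. To make the conditional means computable, we hide the true noise in a list of independent copies.

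**Class (P).** Fix $j$, and condition on $Y$ and on all rows of $\zeta$ except $\zeta_j$. Draw $M=\lceil d^4/\epsilon^2\rceil$ standard normal vectors $z_1,\dots,z_M$. Let $\zeta_j$ be a uniformly chosen one, and sample $\tau$.

Let $p_k$ be the transcript density when $\zeta_j=z_k$, let $\bar p$ be the average of the $p_k$, and put $r_k=p_k/\bar p$. The conditional mean of $h(\zeta_j)$ given $\tau$ and the list is
$$\widehat h_j=\frac1M\sum_kr_k(\tau)h(z_k).$$
It is computable from $f_i$. Take $T_i=m\widehat h_j$ with $j$ uniform. Cauchy–Schwarz over $j$ and Jensen's inequality give the first part of (B.5).

Let $\tilde r_k$ be $r_k$ clipped to $[e^{-\epsilon},e^\epsilon]$, and put $e_k=r_k-\tilde r_k$. Privacy gives $\mathbb E_{\bar p}|e_k|\le2\delta$. Also $M^{-1}\sum_k|e_k|\le2$. Split $\widehat h_j$ into three terms according to $r_k=1+(\tilde r_k-1)+e_k$.

- The first term has mean squared norm $(d^2+d)/M\le C\epsilon^2$.
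- The second has squared norm at most $(e^\epsilon-1)^2\sup_{\|D\|_F=1}M^{-1}\sum_k\langle D,h(z_k)\rangle^2$. The covariance operator of $h$ has norm $2$. So the supremum has mean at most $2+(\mathbb E\|h\|_F^4/M)^{1/2}\le C$.
- By Cauchy–Schwarz, the third has squared norm at most $2M^{-1}\sum_k|e_k|\|h(z_k)\|_F^2$. Its mean is at most $4\delta(d^2+d)\le8\epsilon^2$.

This proves (B.5) with $B=\epsilon^2m^2$.

**Class (C).** Condition on $Y$, the public coins, and the other providers' data and coins. Then $\tau$ is determined by the string $z$ written by provider $i$, which takes fewer than $2^{\ell+1}$ values.

Draw $M$ independent copies of $(\zeta,z)$, and let a uniformly chosen copy be the true one. Let $T_i$ be the average of $W$ over the copies whose string equals the true string. This is the conditional mean of the true $W$ given the list and the true string. Jensen's inequality gives the first part of (B.5).

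Let $p_z$ be the probability of $z$, and put $W_z=\mathbb E[W\mid z]$. For $\|D\|_F=1$ and $q\ge2$, Bernstein's inequality gives $\|\langle D,W\rangle\|_q\le C(\sqrt{mq}+q)$. Hölder's inequality with $q=2+\ln(1/p_z)$ yields $\|W_z\|_F^2\le C(mq+q^2)$. Since
$$\Pr\{\ln(1/p_z)>(\ell+1)\ln2+x\}\le e^{-x},$$
we get $\mathbb E\|W_z\|_F^2\le C(m\ell+\ell^2)\le Cm\ell$.

A string $z$ appears in the list with probability at most $\min\{1,Mp_z\}\le\sqrt{Mp_z}$. Conditioning on all the strings gives
$$\mathbb E\|T_i-W_z\|_F^2\le\frac1M\sum_z\sqrt{Mp_z}\;\mathbb E[\|W\|_F^2\mid z]\le2^{\ell+1}\Big(\frac{\mathbb E\|W\|_F^4}{M}\Big)^{1/2}.$$
This is at most $1$ for some $M=\mathrm{poly}(d)$, proving (B.5) with $B=m\ell$.

**Symmetrization.** Choose $i$ and a signed permutation matrix $U$ uniformly, and put
$$T(Y)=(CB)^{-1/2}\,UT_i(YU)U^\top.$$
Jensen's inequality bounds its fourth moment, so $T$ is a score sampler.

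The average over $(v,a)$ can now be evaluated at $v=v^0$ and $a=1$. With $t$ uniform, the input then has the law of $RY$ for $Y\sim P$, and $\langle\dot\Sigma,T\rangle=(2\theta/s)\sum_{b=2}^sT_{1b}$. By exchangeability,
$$\frac1N\sum_i\mathbb E\int_0^1I_i(t)\,dt\le\frac{CB\theta^2}{s^2}\big((s-1)\mathbb E_PG+(s-1)(s-2)\mathbb E_PF\big).$$
Combine this with (B.3) and (B.4). ∎

### B.5 Proof of Lemma B.2

Let $\tilde f(X)$ be the mean of $f$ after two random operations on $X$. First multiply on the left by a Haar orthogonal matrix. Then replace the length of each column by an independent $\chi_m$ variable. Both operations preserve $Q$. So $\tilde f$ is estimable, has the same invariance as $f$, and satisfies $\mathbb E_Q\tilde f\le\eta$.

The mean $\mathbb E\tilde f(wv^{0\top}+Z)$ depends only on $\|w\|$. Call it $\psi(\|w\|)$. The function $\psi$ is $1$-Lipschitz, by the total variation bound for a Gaussian shift.

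Let $g\sim N(0,I_m)$ and $w'=\sqrt{2\theta/(1-\alpha)}\,g$. Let $P'$ be the law of $w'v^{0\top}+Z$ after its column lengths are resampled. Then $\mathbb E_{P'}f=\mathbb E\psi(\|w'\|)$.

**Step 1: $\mathbb E_{P'}f\le20\eta$ for all large $s$.** Consider the following test on $X\in\mathbb R^{m\times d_0}$. For every ordered triple of columns and every choice of three signs, move the signed columns to the front. For every $\rho\in\{k/(10Ld^5):k=0,1,\dots,d^5\}$, estimate $\mathcal O_\rho\tilde f$ at the resulting matrix within $\eta$. Reject if some estimate exceeds $7\eta$. There are at most $d^9$ estimates, and we make them all accurate except with probability $d^{-3}$.

Suppose $X\sim Q$. Apply (B.2) with $q=12L$ and $p=1+(q-1)\rho^2\le1+0.12/L$. Since $0\le\tilde f\le1$ and $\eta\ge d^{-3}$,
$$\|\mathcal O_\rho\tilde f\|_q\le\eta^{1/p}\le2\eta.$$
By Markov's inequality, each value exceeds $6\eta$ with probability at most $d^{-12}$. So the test rejects with probability at most $d^{-2}$.

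Now suppose $\mathbb E_{P'}f>20\eta$. We have $\|w'\|\le C\sqrt{\theta m}$ except with probability $d^{-4}$. Hence some $\lambda\le C\sqrt{\theta m}$ has $\psi(\lambda)\ge19\eta$.

Let $X=wv^\top+Z$ be any alternative in Assumption 4.3. Since $L^{3/2}\sqrt{\theta m}\le\|w\|\le d$, some grid point $\rho$ satisfies $|\rho\|w\|-\lambda|\le d^{-4}$. For this $\rho$, put $\nu=\psi(\rho\|w\|)\ge18\eta$.

Choose three columns in the support of $v$, with their correct signs. By invariance we may assume $v=v^0$. The corresponding value is $\mathcal O_\rho f_1(Z)$, where $f_1=\tilde f(\rho wv^{0\top}+\cdot)$ has Gaussian mean $\nu$. By (B.2) with $q=2$,
$$\mathrm{Var}\,\mathcal O_\rho f_1\le\nu^{2/(1+\rho^2)}-\nu^2\le\nu^2(e^{6L\rho^2}-1)\le C\nu^2/L.$$
So the value is at least $9\eta$ with probability $1-O(1/L)$, and the test rejects. Assumption 4.3 allows this for only finitely many $s$.

**Step 2: from $P'$ to $P$.** Put $u=\sqrt\alpha\,g$. We can realize $P$ so that, given $g$, the first $s$ columns are independent $N(u,(1-\alpha)I_m)$. Write $Y_b=r_b\omega_b$ with $\|\omega_b\|=1$.

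The joint law of $g$ and all the directions $\omega_b$ is the same under $P$ and $P'$. Given these, the lengths are independent. Under $P'$ they are all $\chi_m$. Under $P$ the same holds for $b>s$, while for $b\le s$ the density of $r_b$ relative to $\chi_m$ is
$$\varrho_b(r)\propto\exp\Big(\kappa_b(r-\sqrt m)-\frac{\alpha(r-\sqrt m)^2}{2(1-\alpha)}\Big),\qquad\kappa_b=\frac{\langle u,\omega_b\rangle-\alpha\sqrt m}{1-\alpha}.$$
Apply Jensen's inequality to the normalizing constant, using $\mathbb E(\chi_m-\sqrt m)^2\le2$. This gives
$$\varrho_b(r)\le\exp\big(\kappa_b(r-\mathbb E\chi_m)+2\alpha\big).\tag{B.6}$$

Under $P$, we have $\langle u,\omega_b\rangle=(\|u\|^2+\sqrt{1-\alpha}\,\|u\|\xi_b)/r_b$, with i.i.d. standard normal $\xi_b$. Each $r_b$ is marginally $\chi_m$. Except with probability $d^{-4}$,
$$\big|\|g\|^2-m\big|\le C\sqrt{mL},\qquad\max_b|r_b-\sqrt m|\le C\sqrt L,\qquad\sum_{b\le s}\xi_b^2\le2s.$$
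In that case $|\kappa_b|\le C(\alpha\sqrt L+\sqrt\alpha|\xi_b|)$. So the event $\mathcal A=\{\sum_{b\le s}\kappa_b^2\le C\theta\}$ has probability at least $1-d^{-4}$. It depends only on $g$ and the directions.

A centered $\chi_m$ variable is $1$-sub-Gaussian. By (B.6), for every $q>1$,
$$\Big\|1_{\mathcal A}\prod_{b\le s}\varrho_b\Big\|_{L^q(P')}\le e^{Cq\theta}.$$
Hölder's inequality and Step 1 give
$$\mathbb E_Pf\le d^{-4}+(20\eta)^{1-1/q}e^{Cq\theta}\le21\eta\,e^{3L/q+Cq\theta}.$$
Take $q=\sqrt{L/\theta}$. ∎

### B.6 Proof of Lemma B.3

This is an entropy argument of the kind used for instance compression [22]. Let $f$ be the positive or the negative part of $F$. Condition on the first three columns, and let $f_0$ be the conditional mean of $f$.

If $f_0>0$, then $f/f_0$ is a probability density on the remaining columns. Its relative entropy with respect to $Q$ is at most $\ln(1/f_0)$.

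The remaining columns contain at least $d/(2d_0)$ disjoint blocks of size $d_0-3$. Relative entropy with respect to a product measure is superadditive, and by symmetry the blocks have equal marginals. So each block has relative entropy at most $(2d_0/d)\ln(1/f_0)$.

Let $\bar f$ be the conditional mean of $f$ given the first $d_0$ columns. Pinsker's inequality gives
$$\mathbb E_Q\big[|\bar f-f_0|\,\big|\,Y_1,Y_2,Y_3\big]\le2f_0\sqrt{(d_0/d)\ln(1/f_0)}.$$
For $x\in[0,1]$ we have $x\sqrt{\ln(1/x)}\le(x+d^{-2})\sqrt{2L}$. Take expectations, use (B.1), and add the two parts. ∎

### B.7 Proof of Lemma B.4

Under $P$, the first three coordinates of each row have covariance $(1-\alpha)I+\alpha\mathbf 1\mathbf 1^\top$. Its determinant and the diagonal entries of its inverse are $1+O(\alpha^2)$. The off-diagonal entries of its inverse equal $-\beta$, where
$$\beta=\frac{\alpha}{(1-\alpha)(1+2\alpha)}\le2\alpha.$$
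Put $g_{ab}=\langle Y_a,Y_b\rangle$. Then $\mathbb E_PF_0=\mathbb E_Q[F\Lambda]$, where the likelihood ratio of these three columns is
$$\Lambda=\exp\Big(\beta(g_{12}+g_{13}+g_{23})+O(\alpha^2)\Big(m+\sum_{a\le3}\|Y_a\|^2\Big)\Big).$$

Let $\mathcal E$ be the event that $|g_{ab}|\le C\sqrt{mL}$ and $\|Y_a\|^2\le2m$ for all distinct $a,b\le3$. Since $\alpha m\le\sqrt m$, it has probability at least $1-d^{-8}$ under both $P$ and $Q$. On $\mathcal E$, Taylor's theorem gives
$$\Lambda=1+\beta(g_{12}+g_{13}+g_{23})+O(\alpha^2mL).$$
By Cauchy–Schwarz and $|F|\le1$, the complement of $\mathcal E$ contributes $O(d^{-4})$ to the expectations below.

Since $F$ is odd in $Y_2$ and in $Y_3$, we have $\mathbb E_QF=\mathbb E_Q[Fg_{12}]=\mathbb E_Q[Fg_{13}]=0$. With (B.1),
$$\mathbb E_PF_0\le\beta\,\mathbb E_Q[Fg_{23}]+C\alpha^2mL/d^2+Cd^{-4}.\tag{B.7}$$

The map $R$ preserves $Q$ and $g_{23}$. So by symmetry, with $T=T(Y)$,
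$$\mathbb E_Q[Fg_{23}]=\frac{1}{d(d-1)(d-2)}\,\mathbb E_Q\sum_{a,b,c\text{ distinct}}T_{ab}T_{ac}g_{bc}.$$
The matrix $Y^\top Y$ with its diagonal removed has operator norm at most $\|Y\|_2^2$. Hence the sum is at most $\|T\|_F^2\|Y\|_2^2$. Its mean is at most $\mathbb E_Q\|Y\|_2^2\le Cd$, because $m\le d$. Substitute into (B.7) and use $\beta\le4/s$. ∎

### B.8 Proof of Theorem 4.4

Under $P$, the columns after $d_0$ are independent noise. So $\mathbb E_PG=\mathbb E_P\bar G$ and $\mathbb E_PF=\mathbb E_P\bar F$. Lemma B.2, applied to $\bar G$ with $\eta=2/d^2$, gives
$$\mathbb E_PG\le\Xi/d^2.\tag{B.8}$$

Suppose first that $\alpha^2mL\le1$. Since $d_0\le d/(s^2L)$, Lemma B.3 lets us apply Lemma B.2 to $|\bar F-F_0|/2$ with $\eta=C/(sd^2)$. Together with Lemma B.4,
$$\mathbb E_PF\le\mathbb E_PF_0+\mathbb E_P|\bar F-F_0|\le\frac{\Xi}{d^2}\Big(\frac1s+\frac{m\theta^2L}{s^2}\Big).\tag{B.9}$$
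If $\alpha^2mL>1$, then (B.9) follows directly from (B.1) and (B.8). Substituting (B.8) and (B.9) into Lemma B.1 proves (4.1). ∎

### B.9 Proof of Corollary 4.5

In each case, suppose that some test violates Assumption 4.3 for the stated $d_0$.

(a) We use the Gaussianization of [23] and the random rotation of [10]. Take $d_0=\lceil s^{2+\gamma/2}\rceil$, which is at most $d/(s^2L)$. Start from a graph on $n=2d_0$ vertices, with or without a planted clique of size $4s$. Keep the $d_0\times d_0$ adjacency block between the two halves of the vertex set.

Let $\varphi_\mu$ be the $N(\mu,1)$ density, with $\mu=1/(10\sqrt{\ln n})$. Replace each $1$ by a draw from $\varphi_\mu$. Replace each $0$ by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, using at most $n$ rounds of rejection sampling. The negative part of $2\varphi_0-\varphi_\mu$ has mass $O(n^{-3})$.

Up to total variation $o(1)$, the result is standard normal under the null. Under the alternative it is $\mu\mathbf 1_D\mathbf 1_S^\top$ plus standard normal noise, where $D$ and $S$ are the two halves of the clique. With high probability $|D|,|S|\ge s$.

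Multiply on the left by $O$, the first $m$ rows of a Haar orthogonal matrix. The noise remains standard normal and is independent of $O$. For each $k\le d_0$, replace the columns after the $k$th by fresh noise and run the test. Reject if any run rejects.

Under the null we reject with probability at most $d_0/d^2+o(1)$. Under the alternative, some $k$ keeps exactly $s$ columns of $S$. That run sees $wv^\top+Z$ with $v\in\mathcal V_{d_0}$ and $w=\mu\sqrt s\,O\mathbf 1_D$. With high probability,
$$d^2\ge\|w\|^2\ge\frac{\mu^2s^2m}{2d_0}\ge\theta mL^3,$$
because $\theta\le s^{-\gamma}$. The two errors sum to at most $1/10+o(1)$ for infinitely many $n$. This contradicts the planted clique conjecture.

(b) Take $d_0=s^2$ and $\theta'=2\theta L^3$, so that $m\theta'^2\le s^{2-\gamma/2}$ for large $s$. A sample from the spiked law has the form $\sqrt{\theta'}\,gv^\top+Z$ with $g\sim N(0,I_m)$. With high probability $\theta mL^3\le\theta'\|g\|^2\le d^2$. The test therefore contradicts the sparse PCA conjecture. ∎

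## References

[1] J. Ge, Z. Wang, M. Wang, H. Liu. Minimax-optimal privacy-preserving sparse PCA in distributed systems. AISTATS, 2018.

[2] S. Kumar, S. Pandey, P. Sarkar, K. Tian. On the curse of dimensionality in private sparse covariance estimation and PCA. COLT, 2026.

[3] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.

[4] Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. COLT, 2018.

[5] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

[6] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

[7] J. Li, T. Cai, D. Xia, A. Zhang. Federated PCA and estimation for spiked covariance matrices: optimal rates and efficient algorithm. arXiv:2411.15660.

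[8] A. Kent, T. Berrett, Y. Yu. Rate optimality and phase transition for user-level local differential privacy. arXiv:2405.11923.

[9] Q. Berthet, P. Rigollet. Computational lower bounds for sparse PCA. arXiv:1304.0828.

[10] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.

[11] Y. Ding, D. Kunisky, A. Wein, A. Bandeira. Subexponential-time algorithms for sparse PCA. arXiv:1907.11635.

[12] K. Georgiev, S. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. NeurIPS, 2022.

[13] S. Hirahara, N. Shimizu. Planted clique conjectures are equivalent. STOC, 2024.

[14] A. Nagda, P. Raghavendra. On optimal distinguishers for planted clique. arXiv:2505.01990.

[15] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.

[16] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

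[17] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NeurIPS, 2014.

[18] E. Nelson. The free Markoff field. J. Functional Analysis, 1973.

[19] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.

[20] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. STOC, 2019.

[21] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[22] A. Drucker. New limits to classical and quantum instance compression. FOCS, 2012.

[23] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. Annals of Statistics, 2015.
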